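# Distribution-free estimation and selection in nonlinear mixed effect models with rational mean functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear mixed effect model, the random effects can be selected and their covariance matrix estimated at the parametric rate, from clusters of bounded size and without distributional assumptions. We determine when this remains true for mean functions that are rational in $q$ cluster-specific coefficients. The $m$ clusters share a design with one replicated point, the coefficients have an unknown law on a box, and the errors have an unknown law with bounded moments. The variance of a coefficient is root-$m$ estimable if that coefficient is a polynomial in the mean vector. Otherwise no estimator converges uniformly at any power of $m$. For polynomial models in which some design gives root-$m$ estimation, we find the exact number of generic design points required. It is $q$ for linear models, never exceeds $2q+1$, and can equal $2q+1$. Selection obeys a second dichotomy with a weaker criterion. If the mean has a Jacobian of rank $q$, then on small boxes around almost every parameter value, variances of any order above $m^{-1/2}$ are detected. Under a simple-root condition, we also obtain an oracle property for almost all values of the fixed effects.

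*AMS subject classifications:* 62H12, 62J02, 62C20

*Keywords:* Model selection; Nonlinear mixed effect model; Partial consistency; Minimax rate; Oracle property

## 1. Introduction

Repeated measurements in pharmacology, growth studies and the social sciences are often described by a curve whose coefficients may change from one cluster to the next. The analyst wants to know which coefficients change, and by how much. There are usually many clusters, few observations in each, and little reason to believe that the random effects are normal.

For linear models, Peng and Lu [20], building on Sun et al. [25], approached both questions through partial consistency. The coefficients of a single cluster cannot be estimated consistently, but the noise can be subtracted from their sample covariance. This gives a root-$m$ estimator from $m$ clusters. It needs no normality, and the cluster size need only exceed the number of random effects. Other moment methods for selection in linear models are given in [1,8]. Peng and Lu suggested that their analysis should be informative beyond the linear model. We ask how far it can reach.

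For nonlinear models, the usual justification of two-stage and Laplace methods lets the cluster size grow [10,27]. Tests for variance components assume normal random effects [2,13]. Nonparametric maximum likelihood [19] is consistent [17], but consistency does not give a rate. In econometrics, Bonhomme et al. [5] remove incidental parameter bias to any fixed order, which in panels allows the cluster size to grow as a small power of $m$; see also [11]. At a fixed cluster size, regular root-$m$ estimation requires the solution of an operator equation [4,26]. We know of no earlier result that decides, for a general class of nonlinear regressions, when the covariance of the random effects is root-$m$ estimable and what happens otherwise.

We settle this for rational mean functions, with a common design containing one replicated point, bounded coefficients, and errors with bounded moments. Let $\theta\in\mathbb R^q$ be the coefficient vector of a cluster and $\mu(\theta)\in\mathbb R^n$ its mean vector.

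1. **Estimation.** The mean and variance of $\theta_k$ are root-$m$ estimable if $\theta_k$ is a polynomial in $\mu(\theta)$. Otherwise their minimax error is at least $m^{-C/\log\log m}$. For polynomial $\mu$, the whole covariance matrix is root-$m$ estimable exactly when $\mu$ is a closed embedding of the *complex* space $\mathbb C^q$ (Theorems 2.1 and 2.2).
2. **Cluster size.** For polynomial models in which some design works, the number of generic design points required is an explicit rank, at most $2q+1$ (Theorem 2.3).
3. **Selection.** A weaker algebraic condition is necessary and sufficient for detecting a random effect at a polynomial rate. A simple-root condition gives the rate $m^{-1/2}$. If the Jacobian of $\mu$ has rank $q$, this condition holds on small boxes around almost every point (Theorem 3.1 and Proposition 3.1).
4. **Oracle property.** Under the simple-root condition, and for almost all values of the nonzero fixed effects, one procedure finds the true submodel. It then estimates at rate $m^{-1/2}$ every variance that is estimable at a polynomial rate in that submodel (Theorem 3.2).

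Selection and estimation can therefore be very different problems. In the Michaelis–Menten model, two dose levels suffice to select the random effects at the parametric rate. Yet when both coefficients vary, no fixed design estimates their variances at any polynomial rate.

Several of our tools are classical. The moment corrections come from polynomial errors-in-variables regression [7,14]. Unbiased estimation was connected with entire functions by Stefanski [24], and with polynomial ideals by Kagan and Palamodov [16]. Lower bounds by moment matching are due to [6,18], and the membership test for subalgebras to Shannon and Sweedler [21]. The count $2q+1$ is familiar from Whitney's projection argument and from Sontag's identifiability theorem [23]. Our main step is a quantitative form of the membership test. When the test fails, its remainder produces two nearly indistinguishable laws for the random effects.

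Section 2 treats estimation and Section 3 treats selection. Section 4 gives examples, and Section 5 discusses the limits of the results. The proofs are in Appendix A.

## 2. A moment procedure to estimate the nonlinear mixed effect model

For clusters $i=1,\dots,m$, let

$$
Y_{ij}=f(x_j;\theta_i)+\epsilon_{ij},\qquad \theta_i=\beta+b_i,\qquad j=0,1,\dots,n. \tag{2.1}
$$

The function $f$ and the design points are known, and $x_0=x_1$. Thus a cluster consists of $n$ design points and one replicate. The parameters of interest are $\beta=E\theta_i$ and $D=\operatorname{Cov}(\theta_i)$. The $k$th random effect is absent when $D_{kk}=0$. We write $\theta_k$ for the $k$th coordinate of a generic vector $\theta$, and put

$$
\mu(\theta)=\big(f(x_1;\theta),\dots,f(x_n;\theta)\big)^T .
$$

### 2.1. A two-step procedure

**Step 1: remove the noise from the moments.** Let $\nu_l=E\epsilon_{ij}^l$, with $\nu_1=0$. Define

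$$
A_0(y)=1,\qquad A_l(y)=y^l-\sum_{t=1}^{l}\binom lt\nu_tA_{l-t}(y). \tag{2.2}
$$

By induction, $EA_l(u+\epsilon_{ij})=u^l$ for every real $u$. Hence $A_l(Y_{i1})$ and $Y_{i0}A_{l-1}(Y_{i1})$ have the same mean. For $l\ge2$ this gives

$$
\nu_l=E\Big\{Y_{i1}^l-\sum_{t=1}^{l-1}\binom lt\nu_tA_{l-t}(Y_{i1})-Y_{i0}A_{l-1}(Y_{i1})\Big\}. \tag{2.3}
$$

The right side involves only $\nu_1,\dots,\nu_{l-1}$. Replacing expectations by averages defines $\hat\nu_l$ and $\hat A_l$ recursively. For a polynomial $P(y)=\sum_aP_ay^a$ in $n$ variables, estimate $EP(\mu(\theta_i))$ by

$$
\hat E[P]=\sum_aP_a\,\frac1m\sum_{i=1}^m\prod_{j=1}^n\hat A_{a_j}(Y_{ij}). \tag{2.4}
$$

**Step 2: invert the mean.** If there are polynomials $G_k$ with $G_k(\mu(\theta))=\theta_k$, set

$$
\hat\beta_k=\hat E[G_k],\qquad \hat D_{kl}=\hat E[G_kG_l]-\hat\beta_k\hat\beta_l. \tag{2.5}
$$

For $\mu(\theta)=Z\theta$, take $G(y)=(Z^TZ)^{-1}Z^Ty$. Then $\hat D$ is the sample covariance of the clusterwise least squares estimates minus $\hat\nu_2(Z^TZ)^{-1}$, which is the correction used in [20].

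A polynomial inverse may seem a very special requirement. We show next that no method attains a polynomial rate without one.

### 2.2. Asymptotic properties

**Regularity conditions.** The integers $n$ and $q$ are fixed.

(A) The $\theta_i$ are i.i.d. with an arbitrary unknown law $F$ on a known box $\Theta=\Theta_1\times\dots\times\Theta_q$. Each $\Theta_k$ is a compact interval of positive length.

(B) $\mu_j=p_j/h$, where $p_1,\dots,p_n,h$ are real polynomials and $h$ has no zero on $\Theta$.

(C) The errors are i.i.d., have mean zero, and are independent of the $\theta_i$. Their law is unknown, subject to $E|\epsilon_{ij}|^l\le B_l$ for all $l$. The fixed constants $B_l$ are large enough to admit some $N(0,\sigma^2)$ with $\sigma>0$.

*Comment.* Each root-$m$ result uses only finitely many error moments. Every lower bound holds already for $N(0,\sigma^2)$ errors with $\sigma$ known.

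**Notation.** Let $\mathbb R[\mu]$ be the set of functions $P(\mu(\theta))$ on $\Theta$, with $P$ a real polynomial. A parameter $\tau(F)$ is *root-$m$ estimable* if some estimator has error $O_p(m^{-1/2})$ uniformly under (A) and (C). It is *slow* if, with known normal errors, there is a constant $C$ such that

$$
\liminf_{m\to\infty}\ \inf_{\hat\tau}\ \sup_F\ P_F\big\{|\hat\tau-\tau(F)|\ge m^{-C/\log\log m}\big\}\ge\tfrac12 . \tag{2.6}
$$

A slow parameter cannot be estimated uniformly at rate $m^{-\gamma}$ for any $\gamma>0$. Normal limits below may be degenerate.

**Lemma 2.1.** *Assume (A)–(C) and fix $d$. Let $M(F)=(E_F\mu^a)_{|a|\le d}$ and $\hat M=(\hat E[y^a])_{|a|\le d}$. Then $\sqrt m\{\hat M-M(F)\}$ is uniformly bounded in probability. For each $F$ and each error law, it has a centered normal limit.*

**Theorem 2.1.** *Assume (A)–(C). Let $g$ be a real rational function whose denominator has no zero on $\Theta$, and let $\tau(F)=E_Fg(\theta)$.*

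(a) *If $g=G(\mu)\in\mathbb R[\mu]$, then $\tau$ is root-$m$ estimable, and $\sqrt m\{\hat E[G]-\tau\}$ has a centered normal limit.*

(b) *If $g\notin\mathbb R[\mu]$, then $\tau$ is slow. Moreover, let $F_0$ be any law on $\Theta$ that dominates a positive multiple of Lebesgue measure on some cube. Then (2.6) holds with $F$ restricted to two laws $(1\pm u_m)F_0$, where $u_m$ is analytic and tends to zero uniformly on a fixed complex neighborhood of $\Theta$.*

(c) *Suppose $\mu$ is one-to-one on $\Theta$, its Jacobian has rank $q$ throughout $\Theta$, and the errors are normal with known variance. Then, for some $c>0$, there is an estimator of $\tau$ with error $O_p(m^{-c/\log\log m})$ uniformly in $F$.*

*Comment.* By (c), the bound (2.6) has the right form. By (b), the difficulty is present next to every positive smooth density, so smoothness assumptions on $F$ do not remove it. Membership in $\mathbb R[\mu]$ is decided by a Gröbner basis computation, which also returns $G$; see Lemma A.1.

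**Theorem 2.2.** *Assume (A)–(C).*

(a) *If $\theta_k\in\mathbb R[\mu]$, then $\beta_k$ and $D_{kk}$ are root-$m$ estimable. Otherwise both are slow.*

(b) *The matrix $D$ is root-$m$ estimable if and only if every $\theta_k$ belongs to $\mathbb R[\mu]$. In that case the estimators (2.5) are jointly asymptotically normal at rate $\sqrt m$.*

(c) *If $\mu$ is polynomial, the condition in (b) holds if and only if $\mu:\mathbb C^q\to\mathbb C^n$ is a closed embedding. This means that $\mu$ is one-to-one, its Jacobian has rank $q$ everywhere, and $|\mu(\theta)|\to\infty$ as $|\theta|\to\infty$.*

*Comment.* The criterion does not depend on $\Theta$. Two complex parameter values with the same mean vector destroy the parametric rate, however far they lie from the values the coefficients can take.

### 2.3. The size of the clusters

Suppose that

$$
f(x;\theta)=\phi(x)^T\psi(\theta). \tag{2.7}
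$$

Here $\psi$ is a vector of $N$ real polynomials. The $N$ components of $\phi$ are linearly independent real-analytic functions on a connected open set $\mathcal X$ in a Euclidean space. Every polynomial in $(x,\theta)$ has this form. Define

$$
r=\max_{\theta,\theta'}\ \dim\operatorname{span}\big\{f(\cdot;\theta)-f(\cdot;\theta'),\ \partial_kf(\cdot;\theta),\ \partial_kf(\cdot;\theta'):\ 1\le k\le q\big\}, \tag{2.8}
$$

where $\partial_k$ differentiates in the $k$th coefficient. Clearly $r\le2q+1$.

**Theorem 2.3.** *Assume (A), (C) and (2.7).*

(a) *If every $\theta_k$ is a polynomial in $\psi(\theta)$ and $n\ge r$, then $\beta$ and $D$ are root-$m$ estimable for almost every design in $\mathcal X^n$.*

(b) *If $n<r$, then for almost every design, all the $\beta_k$ and $D_{kk}$ are slow.*

(c) *If $\theta_k$ is not a polynomial in $\psi(\theta)$, then $\beta_k$ and $D_{kk}$ are slow for every $n$ and every design.*

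For $f(x;\theta)=x^T\theta$ we have $r=q$. Counting the replicate, this recovers the cluster size $q+1$ of [20]. Section 4.1 gives models with $r=2q+1$.

Many growth and dose–response curves have a random amplitude. For these, a lower bound holds without rationality and without a common design.

**Proposition 2.1.** *Assume (A), and let*

$$
Y_{ij}=\theta_{i1}f_{ij}(\theta_{i2},\dots,\theta_{iq})+\epsilon_{ij},\qquad j=1,\dots,n_i.
$$

*Suppose the $f_{ij}$ are known, measurable and uniformly bounded, the errors are i.i.d. $N(0,\sigma^2)$ and independent of the $\theta_i$, and $\max_in_i=o(\log m)$. Let $\tau$ be $\beta_k$ or $D_{kk}$, with $k\ge2$. Then for every $\gamma>0$, (2.6) holds with $m^{-\gamma}$ in place of $m^{-C/\log\log m}$.*

## 3. Selecting the fixed and random components

To decide whether $D_{kk}=0$, it is enough to estimate a positively weighted mean of $(\theta_k-c)^2$. The weight can be chosen to make the product a polynomial in $\mu$.

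Call $\theta_k$ a *simple root* if there is a real polynomial $Q_k(y,c)$ such that

$$
Q_k(\mu(\theta),c)=(\theta_k-c)\,W_k(\theta,c), \tag{3.1}
$$

where $W_k$ is continuous and has no zero on $\Theta\times\Theta_k$.

For $c\in\Theta_k$, let $\Theta(k,c)=\{\theta\in\Theta:\theta_k=c\}$. Call $\theta_k$ *separated* if, for every $c\in\Theta_k$ and every $\theta^*\in\Theta$ with $\theta_k^*\ne c$, some real polynomial vanishes on $\mu(\Theta(k,c))$ but not at $\mu(\theta^*)$.

If $\theta_k=G_k(\mu)$, then (3.1) holds with $Q_k=G_k(y)-c$. A simple root is separated, because $Q_k(\cdot,c)$ is a suitable polynomial.

### 3.1. A procedure to select and estimate

Suppose every coordinate is a simple root. Choose $\lambda_m$ with

$$
\lambda_m\to0,\qquad \sqrt m\,\lambda_m\to\infty. \tag{3.2}
$$

**Step 1: select.** Compute

$$
T_k=\min_{c\in\Theta_k}\hat E\big[Q_k(\cdot,c)^2\big], \tag{3.3}
$$

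and let $\hat c_k$ be the smallest minimizer. This requires only the minimization of a polynomial in one variable. Declare coordinate $k$ *random* if $T_k>\lambda_m$. Otherwise declare it *fixed*, with value $\hat c_k$, if $|\hat c_k|>\lambda_m$, and *zero* if not.

**Step 2: estimate in the selected submodel.** Set the zero coordinates to zero, and regard the vector $c$ of fixed coordinates as a vector of indeterminates. For each random coordinate $k$, look for a polynomial $G_k(y;c)$ in $y$, with coefficients rational in $c$, such that $G_k(\mu(\theta);c)=\theta_k$ in this submodel. One such polynomial is chosen in advance for each submodel in which it exists. For these coordinates, apply (2.5) to $G_k(\cdot;\hat c)$, returning zero if $\hat c$ is a pole.

### 3.2. Asymptotic properties

A test *detects at level $\delta_m$* if its error probabilities for $D_{kk}=0$ against $D_{kk}\ge\delta_m$ both tend to zero uniformly. The other coordinates are unrestricted under both hypotheses.

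**Theorem 3.1.** *Assume (A)–(C) and (3.2).*

(a) *If $\theta_k$ is separated, there are constants $C,\alpha>0$ and a test that detects at level $C\lambda_m^{\alpha}$. Taking $\lambda_m=m^{-1/2}\log m$ gives a polynomial rate.*

(b) *If $\theta_k$ is not separated, then for some $C$ no test detects at level $m^{-C/\log\log m}$.*

(c) *If $\theta_k$ is a simple root, the rule $T_k>\lambda_m$ detects at level $C\lambda_m$ for some $C$. When $D_{kk}=0$, we have $\hat c_k-\beta_k=O_p(m^{-1/2})$ uniformly. No test detects at a level $o(m^{-1/2})$.*

**Proposition 3.1.** *Let $\mu$ be rational, with a Jacobian of rank $q$ at some point. For almost every $\theta^0\in\mathbb R^q$, all coordinates are simple roots on every sufficiently small box around $\theta^0$.*

Locally, then, $q$ design points suffice for selection.

For a law $F$, let $S=\{k:D_{kk}>0\}$ and $U=\{k\notin S:\beta_k\ne0\}$. Write $\mu^c(\theta_S)$ for the mean vector when $\theta_U=c$ and the coordinates outside $S\cup U$ are zero. Put

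$$
S_0=\{k\in S:\theta_k\in\mathbb R[\mu^c]\}.
$$

**Theorem 3.2.** *Assume (A)–(C) and (3.2), and let every coordinate be a simple root. For each pair $(S,U)$ there is a Lebesgue null set of values of $c$, empty if $U$ is empty, outside which the following holds. Fix any $F$ with this pair and with $\beta_U=c$, and any admissible error law.*

(a) *Sparsity: with probability tending to one, Step 1 classifies all coordinates correctly.*

(b) *Asymptotic normality: the errors in the estimates of $\beta_U$, $\beta_{S_0}$ and $(D_{kl})_{k,l\in S_0}$, multiplied by $\sqrt m$, have a joint centered normal limit.*

(c) *Limit of the oracle: for $k\in S\setminus S_0$, both $\beta_k$ and $D_{kk}$ are slow in the submodel where $S$, $U$ and $c$ are known.*

*Comment.* As is usual for oracle properties, (a) and (b) are pointwise in $F$. The comparison with the oracle concerns rates, and we do not claim the smallest asymptotic variance.

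## 4. Examples

### 4.1. A polynomial link

Let $f(x;\theta)=H(x^T\theta)$ with $x\in\mathbb R^q$ and $q\ge2$. Suppose $H$ is a polynomial of degree $e\ge3$ with $H'(0)\ne0$. The coefficient of $x_k$ in $f$ is $H'(0)\theta_k$, so the condition on $\psi$ in Theorem 2.3(a) holds.

We claim that $r=2q+1$. Take $\theta,\theta'$ linearly independent and put $v=x^T\theta$, $v'=x^T\theta'$. A linear relation among the functions in (2.8) has the form

$$
t\{H(v)-H(v')\}+uH'(v)+u'H'(v')=0,
$$

where $t$ is a scalar and $u,u'$ are linear forms in $x$. The terms of degree $e$ give

$$
v^{e-1}(tv+eu)=v'^{\,e-1}(tv'-eu').
$$

Since $v$ and $v'$ are coprime and $e-1\ge2$, both brackets vanish. The terms of degree one then give $H'(0)\,t\,(1-1/e)(v-v')=0$. Thus $t=0$ and $u=u'=0$, proving the claim.

For $H(v)=v+v^3$, any $q$ linearly independent design points determine $\theta\in\mathbb R^q$ from its mean vector. Nevertheless, every variance is slow for almost every design with $n\le2q$. At $n=2q+1$, the whole matrix $D$ becomes root-$m$ estimable for almost every design.

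### 4.2. The Michaelis–Menten model

Let $f(x;V,K)=Vx/(K+x)$, with $x>0$ and $\Theta\subset(0,\infty)^2$. A polynomial identity on $\Theta$ extends to all points where $\mu$ is defined. At $V=0$ the mean vector is zero for every $K$, so $K\notin\mathbb R[\mu]$. Along $V=K\to\infty$ the mean vector stays bounded, so $V\notin\mathbb R[\mu]$. Both variances are therefore slow for every design.

Now let $x_1\ne x_2$ and $B(y)=x_2y_1-x_1y_2$. Direct calculation gives

$$
K\,B(\mu)=x_1x_2(\mu_2-\mu_1),\qquad V\,B(\mu)=(x_2-x_1)\mu_1\mu_2 .
$$

The second identity shows that $B(\mu)\ne0$ on $\Theta$. Both coordinates are thus simple roots, with $W_k=B(\mu)$, and can be selected at the parametric rate.

If $K$ is a constant $c$, then $V=\mu_1(c+x_1)/x_1$. The procedure of Section 3.1 discovers that $K$ is constant and estimates $\operatorname{Var}(V)$ at rate $m^{-1/2}$.

### 4.3. An identifiable model in which selection is slow

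Let $\mu(\theta)=(\theta_1+\theta_2,\theta_2^2)$ on $[0,\ell]\times[1,2]$. This map is one-to-one and has a nonsingular Jacobian there. For $Q_1(y,c)=(y_1-c)^2-y_2$ we get $W_1=\theta_1-c+2\theta_2$. Hence $\theta_1$ is a simple root if $\ell<2$.

If $\ell\ge2$, a polynomial that vanishes on $\mu(\Theta(1,2))$ vanishes on the whole parabola $\{(2+t,t^2):t\in\mathbb R\}$. This parabola contains $\mu(0,1)$, so $\theta_1$ is not separated. At $\ell=2$, the detection level jumps from $m^{-1/2}$ to one slower than every power of $m$.

## 5. Discussion

Under (A)–(C), the method of correcting moments for noise is complete as far as polynomial rates are concerned. Whenever any estimator of $D$ has a uniform polynomial rate, the explicit estimator (2.5) has the parametric rate. Selection requires much less, and it can lead to a submodel in which the parametric rate is restored.

The results have limitations. They are asymptotic, and we have not studied finite-sample performance. The polynomials $G_k$ may have high degree and large coefficients, which would make the variance of (2.5) large. Apart from Proposition 2.1, the clusters share one design and the mean is rational in the coefficients whose moments are sought. The estimation criterion depends on this parametrization. We have not determined the constant in (2.6), or the best exponent $\alpha$ for a separated coordinate that is not a simple root.

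## Appendix A. Proofs

Constants denoted by $C$ may change from line to line. They do not depend on $m$ or on a degree that is allowed to grow. For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients.

Let $\mathcal R=\mathbb R[\theta,1/h]$, regarded as a ring of functions on $\Theta$. Let $\mathcal R_K$ be the span of the functions $\theta^ah^{-l}$ with $|a|+l\le K$. Call a linear functional $L:\mathcal R\to\mathbb R$ *tame* if

$$
|L(\theta^ah^{-l})|\le C^{1+|a|+l}\quad\text{for all }a,l.
$$

The lower bounds rest on three lemmas.

**Lemma A.1.** *Assume (B), with $\Theta$ as in (A).*

(i) *If $g\in\mathcal R\setminus\mathbb R[\mu]$, there is a tame $L$ that vanishes on $\mathbb R[\mu]$ and has $L(g)=1$.*

(ii) *Suppose every real polynomial that vanishes on $\mu(\Theta)$ also vanishes at $y^*\in\mathbb R^n$. Then there is a tame $L$ with $L(P(\mu))=P(y^*)$ for all polynomials $P$.*

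**Proof.** Map $\mathbb R[\theta,z,y]$ onto $\mathcal R$ by $z\mapsto1/h$ and $y\mapsto\mu$. The kernel is the ideal $J$ generated by $zh-1$ and the $y_j-zp_j$. Take a monic Gröbner basis of $J$ for a lexicographic order in which $\theta_1,\dots,\theta_q,z$ exceed $y_1,\dots,y_n$.

The remainder on division by this basis is linear and depends only on the class modulo $J$ [9, Chapter 2]. It therefore defines a linear map $\operatorname{NF}:\mathcal R\to\mathbb R[\theta,z,y]$, and $\operatorname{NF}(g)$ is a preimage of $g$. Each division step replaces a monomial by smaller ones. A monomial smaller than one in $y$ alone is itself in $y$ alone. Consequently

$$
g\in\mathbb R[\mu]\iff\operatorname{NF}(g)\in\mathbb R[y], \tag{A.1}
$$

which is the test of [21].

We next bound the size of the remainder. Choose an integer $b\ge2$ larger than every exponent occurring in the basis. Give the variables, from smallest to largest, the weights $1,b,b^2,\dots$. In each basis element, the leading monomial then has strictly larger weight than the others. Let $B\ge1$ bound the norms of the basis elements.

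We claim that a monomial of weight $w$ has a remainder of norm at most $B^w$, all of whose monomials have weight at most $w$. This is clear if no leading monomial divides it. Otherwise one division step replaces it by a combination of monomials of weight at most $w-1$, with coefficient norm at most $B$. Induction on $w$ proves the claim. In particular,

$$
\|\operatorname{NF}(\theta^ah^{-l})\|\le C^{|a|+l},\qquad \deg\operatorname{NF}(\theta^ah^{-l})\le C(|a|+l). \tag{A.2}
$$

For (i), (A.1) shows that $\operatorname{NF}(g)$ contains a monomial involving $\theta$ or $z$. Let $L(\cdot)$ be the coefficient of this monomial in $\operatorname{NF}(\cdot)$, rescaled so that $L(g)=1$. It vanishes on $\mathbb R[\mu]$ by (A.1) and is tame by (A.2).

For (ii), let $L(\cdot)$ be the value of $\operatorname{NF}(\cdot)$ at $(\theta,z,y)=(0,0,y^*)$. It is tame by (A.2). The polynomial $\operatorname{NF}(P(\mu))-P$ lies in $\mathbb R[y]$ and vanishes on $\mu(\Theta)$. It therefore vanishes at $y^*$. □

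**Lemma A.2.** *Let $L$ be tame, and let the law $F_0$ on $\Theta$ dominate a positive multiple of Lebesgue measure on a cube $I$. There are a complex neighborhood $\Omega$ of $\Theta$ and a constant $C_0\ge1$ with the following property. For each $K\ge1$, some $w_K\in\mathcal R_K$ satisfies*

$$
\int u\,w_K\,dF_0=L(u)\quad(u\in\mathcal R_K),\qquad \sup_\Omega|w_K|\le C_0^K .
$$

**Proof.** Choose a bounded $\Omega$ on which $|h|$ is bounded away from zero. For $u\in\mathcal R_K$, the function $p=uh^K$ is a polynomial of degree at most $K(1+\deg h)$. Expand it in the orthonormal product Legendre basis of $L^2(I)$. The number of basis polynomials involved and their coefficient norms are at most $C^K$. Hence

$$
\|p\|\le C^K\|p\|_{L^2(I)}\le C^K\|u\|_{L^2(F_0)} .
$$

Since $u=\sum_ap_a\theta^ah^{-K}$, it follows that

$$
|L(u)|\le C^K\|u\|_{L^2(F_0)},\qquad \sup_\Omega|u|\le C^K\|u\|_{L^2(F_0)} .
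$$

Let $w_K$ represent $L$ on the finite-dimensional Hilbert space $\mathcal R_K\subset L^2(F_0)$. The first inequality bounds its $L^2$ norm, and the second then bounds its supremum. □

**Lemma A.3.** *Suppose that, given $\theta$, $Y$ is $N(\sigma v(\theta),\sigma^2I)$ with $|v(\theta)|\le\rho$. If $v$ has the same moments of total degree at most $d$ under $F_+$ and $F_-$, then the two marginal laws of $Y$ satisfy*

$$
\mathrm{TV}^2\le\sum_{l>d}\rho^{2l}/l! .
$$

**Proof.** Let $\ell_v$ be the density of $N(\sigma v,\sigma^2I)$ with respect to $N(0,\sigma^2I)$. Under the latter law, $E\ell_v\ell_{v'}=\exp(v^Tv')$. With $\Delta=F_+-F_-$, the Cauchy–Schwarz inequality gives

$$
4\,\mathrm{TV}^2\le\sum_{l\ge0}\frac1{l!}\iint\{v(\theta)^Tv(\theta')\}^l\,d\Delta(\theta)\,d\Delta(\theta').
$$

The terms with $l\le d$ vanish. Each remaining integral is at most $4\rho^{2l}$. □

In model (2.1), $v=(\mu_1,\mu_1,\mu_2,\dots,\mu_n)^T/\sigma$ is bounded. Put

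$$
d_m=\lceil3\log m/\log\log m\rceil,
$$

so that $d_m!=m^{3+o(1)}$. If the moments of $\mu$ agree up to degree $d_m$, the distance for one cluster is at most $m^{-3/2+o(1)}$. The distance for $m$ clusters therefore tends to zero. We call two such sequences of laws *indistinguishable*.

For indistinguishable laws, the error probabilities of any test sum to at least $1-o(1)$. If their values of $\tau$ differ by $2\eta$, any estimator errs by at least $\eta$ with probability at least $1/2-o(1)$ under one of them.

**Proof of Lemma 2.1.** Given $\theta_i$, the observations in cluster $i$ are independent. Thus $E\prod_jA_{a_j}(Y_{ij})=E_F\mu^a$. By (2.2) and (2.3), $M(F)$ is a fixed polynomial function of the moments of $(Y_{i0},\dots,Y_{in})$ of degree at most $d$. The vector $\hat M$ is the same function of the sample moments. All moments of degree at most $2d$ are uniformly bounded. Chebyshev's inequality gives the first assertion. The central limit theorem and the delta method give the second. □

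**Proof of Theorem 2.1.** Part (a) follows from Lemma 2.1.

(b) After multiplying $h$ and the $p_j$ by the denominator of $g$, we may assume $g\in\mathcal R$. Take $L$ from Lemma A.1(i). Choose $K$ with $d_m\le K\le Cd_m$ such that $\mathcal R_K$ contains $g$ and all $\mu^a$ with $|a|\le d_m$. With $w_K$ from Lemma A.2, set

$$
\eta=(2C_0)^{-K},\qquad F_\pm=(1\pm\eta w_K)F_0. \tag{A.3}
$$

We have $|\eta w_K|\le2^{-K}$ on $\Omega$ and $\int w_K\,dF_0=L(1)=0$. Hence $F_\pm$ are probability laws of the stated form. They are indistinguishable, because $L(\mu^a)=0$. Finally,

$$
\tau(F_+)-\tau(F_-)=2\eta,\qquad \eta\ge m^{-C/\log\log m}.
$$

(c) An immersion that is one-to-one on a compact set is an embedding on a neighborhood of that set. So $\mu(\Theta)$ lies in a real-analytic submanifold on which $\mu^{-1}$ is analytic. Compose $g\circ\mu^{-1}$ with the nearest-point projection onto this submanifold. The result is a function $G$, real-analytic near $\mu(\Theta)$, with $G(\mu)=g$.

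Let $\mathcal E$ be a finite union of closed cubes that contains $\mu(\Theta)$ and lies in the domain of $G$. We use the Bernstein–Walsh–Siciak theorem [22] in the following form: a function holomorphic near such a set can be approximated on it by polynomials of degree $d$, with uniform error at most $C\kappa^d$ for some $\kappa<1$. Let $P_d$ be real approximants to $G$. They are uniformly bounded on a cube, so $\|P_d\|\le C^d$, as in Lemma A.2.

Use (2.4) for $P_d$, with the known normal moments in place of $\hat\nu_l$. The $A_l$ are then Hermite polynomials, and

$$
EA_l(u+\epsilon)^2=\sum_{t=0}^l\binom lt^2t!\,\sigma^{2t}u^{2(l-t)}\le l!\,(\sigma+|u|)^{2l}.
$$

The estimator therefore has bias at most $C\kappa^d$ and variance at most $C^dd!/m$. For $d=\lfloor\log m/(2\log\log m)\rfloor$, the variance is at most $m^{-1/2+o(1)}$ and the bias has the required order. □

**Proof of Theorem 2.2.** (a) If $\theta_k\in\mathbb R[\mu]$, apply Lemma 2.1 to (2.5). Otherwise $\beta_k$ is slow by Theorem 2.1(b), and it remains to treat $D_{kk}$.

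The function $(\theta_k-c)^2$ belongs to $\mathbb R[\mu]$ for at most one $c$, because the difference of two such functions is a nonconstant affine function of $\theta_k$. Choose an interior point $c$ of $\Theta_k$ for which $g=(\theta_k-c)^2\notin\mathbb R[\mu]$. Let $F_0$ be uniform on a cube whose center has $k$th coordinate $c$. For the laws (A.3),

$$
D_{kk}(F_\pm)=E_{F_0}g\pm\eta-\eta^2\Big\{\int(\theta_k-c)w_K\,dF_0\Big\}^2 .
$$

These values differ by $2\eta$, so $D_{kk}$ is slow.

(b) Necessity follows from (a). Sufficiency and normality follow from Lemma 2.1 and the delta method.

(c) A polynomial identity $G(\mu(\theta))=\theta$ extends to $\mathbb C^q$ and implies all three properties. Conversely, a proper injective holomorphic immersion is a closed immersion of analytic spaces. A morphism of complex algebraic varieties is a closed immersion whenever the associated analytic map is one [12, Exposé XII, Proposition 3.2]. For $\mu$, this says that the map $P\mapsto P(\mu)$ from $\mathbb C[y]$ to $\mathbb C[\theta]$ is onto. Thus $\theta_k=G_k(\mu)$ for a complex polynomial $G_k$. Since $\mu$ is real, we may replace the coefficients of $G_k$ by their real parts. □

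**Proof of Theorem 2.3.** Let $\Phi$ be the matrix with rows $\phi(x_j)^T$, so that $\mu=\Phi\psi$. Then $\mathbb R[\mu]\subset\mathbb R[\psi]$, and (c) follows from Theorem 2.2.

We first show that, for any closed algebraic cone $\mathcal B\subset\mathbb C^N$ of dimension at most $n$,

$$
\mathcal B\cap\ker\Phi\subset\{0\}\quad\text{for almost every design.} \tag{A.4}
$$

Choose a nonzero point $w$ in each irreducible component of positive dimension. The analytic function $\phi(x)^Tw$ is not identically zero, so its zero set is null. For almost every $x_1$, the hyperplane $\{w:\phi(x_1)^Tw=0\}$ thus lowers the dimension of each such component. Repeat with $x_2,\dots,x_n$. A cone of dimension zero is $\{0\}$. The set of exceptional designs is closed, by compactness of the unit sphere, so Fubini's theorem gives (A.4).

Let $\mathcal W$ be the Zariski closure of the image of

$$
(t,\theta,\theta')\mapsto t\{\psi(\theta)-\psi(\theta')\},\qquad (t,\theta,\theta')\in\mathbb C^{2q+1}.
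$$

It is an irreducible cone, and its dimension is the maximal rank of the differential of this map. The minors of the differential are polynomials, so this rank is attained at real points. The components of $\phi$ are linearly independent, so the rank equals $r$.

(a) For $n\ge r$ and almost every design, (A.4) gives $\mathcal W\cap\ker\Phi=\{0\}$. By compactness, $|\Phi w|\ge c|w|$ on $\mathcal W$ for some $c>0$. Therefore

$$
|\mu(\theta)-\mu(\theta')|\ge c\,|\psi(\theta)-\psi(\theta')|\qquad(\theta,\theta'\in\mathbb C^q).
$$

The map $\psi$ has a polynomial left inverse, so it is injective, immersive and proper. The inequality transfers these three properties to $\mu$. Now apply Theorem 2.2.

(b) Removing design points can only shrink $\mathbb R[\mu]$, so it suffices to treat $n=r-1$. Fix $k$, and let

$$
\mathcal W_k=\big\{t\{\psi(\theta)-\psi(\theta')\}:\ t\ne0,\ \theta_k\ne\theta_k'\big\}.
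$$

This set is Zariski dense in $\mathcal W$, and it is constructible by Chevalley's theorem. Hence it contains a nonempty Zariski open subset of $\mathcal W$. The Zariski closure $\mathcal B_k$ of $\mathcal W\setminus\mathcal W_k$ is thus empty or a cone of dimension at most $r-1$.

By (A.4), for almost every design $\ker\Phi$ contains no nonzero point of $\mathcal B_k$. On the other hand, $\mathcal W\cap\ker\Phi$ contains the origin and is cut from $\mathcal W$ by $r-1$ equations. Its dimension is therefore at least one, and its nonzero points lie in $\mathcal W_k$. So there are complex $\theta,\theta'$ with $\mu(\theta)=\mu(\theta')$ and $\theta_k\ne\theta_k'$. Hence $\theta_k\notin\mathbb R[\mu]$, and Theorem 2.2(a) applies. □

**Proof of Proposition 2.1.** Let $F_0$ be uniform on $\Theta$, with mean $\beta^0$ and covariance $D^0$. Apply Lemma A.2 in the single variable $\theta_1$, with $h=1$ and $L(p)=p(0)$. It gives $w_K(\theta_1)$, bounded by $C_0^K$, with

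$$
E_{F_0}w_K=1,\qquad E_{F_0}\theta_1^lw_K=0\quad(1\le l\le K).
$$

Put $u=\theta_k-\beta_k^0$ if $\tau=\beta_k$, and $u=(\theta_k-\beta_k^0)^2-D_{kk}^0$ if $\tau=D_{kk}$. Let $\eta=C_0^{-K}/\sup_\Theta|u|$ and $F_\pm=(1\pm\eta w_Ku)F_0$.

The coordinates are independent under $F_0$, and $E_{F_0}u=0$. Thus $F_\pm$ are probability laws, and their values of $\tau$ differ by $2\eta E_{F_0}u^2$. A monomial of degree $l$ in the means of any cluster is $\theta_1^l$ times a function of the other coordinates. So the moments of every cluster's mean vector agree up to degree $K$.

Take $K=\lceil\varepsilon\log m\rceil$. Lemma A.3 applies with $\rho^2\le C\max_in_i=o(K)$. For large $m$, it bounds the squared distance for each cluster by $2(3\rho^2/K)^K$. This is smaller than every power of $1/m$, so the distance for the whole sample tends to zero. The difference in $\tau$ is at least a constant times $m^{-\varepsilon\log C_0}$. Choose $\varepsilon>0$ with $\varepsilon\log C_0<\gamma$. □

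**Proof of Theorem 3.1.** (a) Let $X_c\subset\mathbb C^n$ be the Zariski closure of $\mu(\Theta(k,c))$. It is the closure of the projection onto $y$ of the irreducible variety

$$
\{(\theta,z,y):\ \theta_k=c,\ zh(\theta)=1,\ y_j=zp_j(\theta),\ 1\le j\le n\}.
$$

We use three facts from [15]. The degree of this variety is at most the product of the degrees of its equations. Taking the closure of a linear projection does not increase the degree. An irreducible variety of degree at most $e$ is the common zero set of polynomials of degree at most $e$. Hence a single integer $e$ works for all the $X_c$.

Let $P_c$ be the sum of the squares of a basis of the real polynomials of degree at most $e$ that vanish on $\mu(\Theta(k,c))$. Taking real and imaginary parts shows that the real zeros of $P_c$ lie in $X_c$. Since $\theta_k$ is separated, for $\theta\in\Theta$ we have

$$
P_c(\mu(\theta))=0\iff\theta_k=c. \tag{A.5}
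$$

Take $d=2e$ in Lemma 2.1, and define

$$
\mathcal N=\{M(F):D_{kk}(F)=0\},\qquad \mathcal K=\{(M(F),E_F\theta_k,E_F\theta_k^2):F\text{ a law on }\Theta\}.
$$

By Carathéodory's theorem, both sets are generated by laws with a bounded number of atoms. They are therefore compact and semialgebraic. If $M(F)\in\mathcal N$, then $E_FP_c(\mu)=0$ for some $c$, and (A.5) gives $D_{kk}(F)=0$.

Łojasiewicz's inequality [3, Corollary 2.6.7] states that if $u,v$ are continuous semialgebraic functions on a compact semialgebraic set, and $v$ vanishes wherever $u$ does, then $|v|^s\le C|u|$ for some positive integer $s$. On $\mathcal K$ it yields

$$
D_{kk}(F)^s\le C\operatorname{dist}(M(F),\mathcal N).
$$

Reject when $\operatorname{dist}(\hat M,\mathcal N)>\lambda_m$. With probability tending to one uniformly, $|\hat M-M(F)|<\lambda_m$. On this event the test accepts if $D_{kk}=0$ and rejects if $D_{kk}^s\ge2C\lambda_m$. This proves (a) with $\alpha=1/s$.

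(b) There are $c$ and $\theta^*\in\Theta$, with $\theta_k^*\ne c$, such that every polynomial vanishing on $\mu(\Theta(k,c))$ vanishes at $y^*=\mu(\theta^*)$. If $q=1$, this means $\mu(c)=\mu(\theta^*)$. The point mass at $c$ and the equal mixture of the two points then give the same data law, and we are done.

Let $q\ge2$, and let $F_0$ be uniform on $\Theta(k,c)$. Apply Lemmas A.1(ii) and A.2 on this $(q-1)$-dimensional box, with $K$ of order $d_m$. They give $w_K$ with $|w_K|\le C_0^K$ and

$$
\int P(\mu)\,w_K\,dF_0=P(\mu(\theta^*))\qquad(\deg P\le d_m).
$$

With $\eta=(2C_0)^{-K}$ and $\delta_{\theta^*}$ the point mass at $\theta^*$, put

$$
F_-=(1-\eta+\eta w_K)F_0,\qquad F_+=(1-\eta)F_0+\eta\,\delta_{\theta^*}.
$$

These are indistinguishable probability laws. We have $D_{kk}(F_-)=0$, while for large $m$

$$
D_{kk}(F_+)=\eta(1-\eta)(\theta_k^*-c)^2\ge m^{-C/\log\log m}.
$$

(c) Let $R(c)=E_FQ_k(\mu,c)^2$, and let $\hat R(c)$ be its estimate in (3.3). By Lemma 2.1, the polynomial $\hat R-R$ and its derivative are $O_p(m^{-1/2})$ uniformly on $\Theta_k$. With $w=\min|W_k|>0$,

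$$
R(c)\ge w^2\{D_{kk}+(\beta_k-c)^2\}.
$$

Hence $T_k\ge w^2D_{kk}-O_p(m^{-1/2})$. If $D_{kk}=0$, then $R(\beta_k)=0$ and $T_k=O_p(m^{-1/2})$. The rule therefore detects at level $2\lambda_m/w^2$.

When $D_{kk}=0$, the inequality $\hat R(\hat c_k)\le\hat R(\beta_k)$ gives

$$
w^2(\hat c_k-\beta_k)^2\le(\hat R-R)(\beta_k)-(\hat R-R)(\hat c_k)\le O_p(m^{-1/2})\,|\hat c_k-\beta_k|,
$$

which is the stated rate for $\hat c_k$.

For the lower bound, compare the point mass at an interior point $\theta^0$ with the equal mixture of the two points obtained by adding $\pm\sqrt\delta$ to its $k$th coordinate. The mixture has $D_{kk}=\delta$. The standardized shifts of the mean vector are $v_\pm=\pm\sqrt\delta\,a+O(\delta)$ for a fixed vector $a$. With normal errors, one cluster has

$$
1+\chi^2=\tfrac14\sum_{s,s'\in\{+,-\}}\exp(v_s^Tv_{s'})=1+\tfrac14|v_++v_-|^2+O(\delta^2)=1+O(\delta^2).
$$

If $m\delta^2\to0$, the $\chi^2$ divergence for $m$ clusters tends to zero. □

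**Proof of Proposition 3.1.** By the rank condition, $q$ of the $\mu_j$ are algebraically independent. So $\theta_k$ is algebraic over the field $\mathbb R(\mu)$. There is thus a polynomial $Q(y,c)$ with $Q(\mu(\theta),\theta_k)\equiv0$ whose leading coefficient in $c$ does not vanish identically at $y=\mu(\theta)$. Choose one of least degree in $c$. This degree is positive, and by minimality the rational function $\partial_cQ(\mu(\theta),\theta_k)$ is not identically zero.

Polynomial division gives $Q(\mu(\theta),c)=(\theta_k-c)W(\theta,c)$. Here $W$ is continuous where $h\ne0$, and $W(\theta,\theta_k)=-\partial_cQ(\mu(\theta),\theta_k)$. For almost every $\theta^0$, both $h(\theta^0)$ and $W(\theta^0,\theta_k^0)$ are nonzero, simultaneously for all $k$. Continuity gives (3.1) on all small boxes around $\theta^0$. □

**Proof of Theorem 3.2.** Part (a) follows from Theorem 3.1(c) and (3.2). Part (c) is Theorem 2.2(a) applied to $\mu^c$.

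We now construct the null set. Fix $(S,U)$, $k\in S$ and a degree $d$. After multiplication by $h^d$, the identity $G(\mu^c(\theta_S))=\theta_k$ with $\deg G\le d$ is a finite linear system for the coefficients of $G$. Its entries are polynomials in $c$. There are two cases.

- The system is solvable over the field $\mathbb R(c)$ for some $d$. Then Step 2 has a polynomial $G_k(y;c)$, and $k\in S_0$ for every $c$ that is not a zero of its denominators.
- It is solvable over $\mathbb R(c)$ for no $d$. For each $d$, the augmented matrix then has larger rank than the coefficient matrix over $\mathbb R(c)$. This remains true at every $c$ outside the zero set of a nonzero minor. Outside a countable union of null sets, therefore, $k\notin S_0$.

Discard all these null sets, together with the boundary of $\prod_{k\in U}\Theta_k$. For every remaining $c$, Step 2 in the true submodel estimates exactly the coordinates in $S_0$. The coefficients of the polynomials it uses are smooth near $c$.

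Take $d$ in Lemma 2.1 large enough to cover all the polynomials used. For $k\in U$, the function $R$ from the proof of Theorem 3.1(c) is

$$
R(t)=(\beta_k-t)^2E_FW_k(\theta,t)^2 .
$$

Thus $R'(\beta_k)=0$ and $R''(\beta_k)>0$. Since $\hat c_k$ is consistent and $\beta_k$ is interior, $\hat R'(\hat c_k)=0$ with probability tending to one. By the implicit function theorem, $\hat c_k$ then equals a smooth function of $\hat M$ whose value at $M(F)$ is $\beta_k$.

It follows that, with probability tending to one, all the estimates in (b) equal one smooth function of $\hat M$. Its value at $M(F)$ is the vector of true parameters. Lemma 2.1 and the delta method complete the proof. □
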